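# THE ORDER OF CONVERGENCE ATTAINABLE IN SOLVING A SPARSE MINIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We consider the local minimization of a strongly convex function whose Hessian is Lipschitz continuous and has a known sparseness structure. Let $r$ be the generic completion rank of the graph of that structure; it is 2 for a tridiagonal Hessian and at most 4 for a planar graph. A secant method is built from the symmetric Schubert update, using $r$ stored pairs and slightly perturbed steps. It evaluates one gradient per iteration and has R-order at least the positive root of $t^{r+1}=t^r+1$. Conversely, for every structure, no deterministic method using function values and gradients can guarantee an order per evaluation above $(2r+4)^{1/(r+2)}$. The logarithms of the two bounds are within a factor of 2, and their ratio tends to 1 as $r\to\infty$. These orders involve only $r$, although the constants and the region of convergence may depend on the whole structure. The converse rests on a sharp error estimate for sparse quadratics.

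## 1. INTRODUCTION

Suppose that $f:R^n\to R$ is strongly convex, with gradient $g$ and minimizer $x^*$. Let $G$ be a graph on $\{1,\dots,n\}$, let $S$ be the symmetric matrices, and put

$$Z=\{A: A_{ij}=0 \text{ if } i\ne j \text{ and } ij \text{ is not an edge of } G\},\qquad Q_{y,s}=\{A:As=y\}.$$

The Hessian of $f$ is known to lie in $L=S\cap Z$ at every point.

Marwil [13] and Toint [18] showed how to keep a Hessian approximation in $S\cap Z\cap Q_{y,s}$. Marwil studied the local linear convergence of the resulting symmetric Schubert method, and Toint [19] proved superlinear convergence. The saving in storage is clear. These theorems do not say how much faster $x^*$ can be found because $G$ is known. That is the question treated here.

By a *method* we mean any deterministic rule which, from a starting point $x_0$ and the values of $f$ and $g$ at $x_0,\dots,x_{k-1}$, names an evaluation point $x_k$ and an estimate $\hat x_k$ of $x^*$. Arithmetic is exact and is not counted. Let $\mathcal F(G)$ consist of the $C^2$ functions satisfying

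$$\nabla^2f(x)\in L,\qquad \mu I\preceq\nabla^2f(x)\preceq\nu I,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|_F\le\kappa\|x-x'\| \tag{1.1}$$

for all $x,x'$, with the normalization $\mu=1/2$, $\nu=2$, $\kappa=1$.

A method *guarantees order* $t>1$ if there is an $\varepsilon>0$ with the following property: whenever $f\in\mathcal F(G)$ and $\|x_0-x^*\|\le\varepsilon$, there is a $q\in(0,1)$ such that $\|\hat x_k-x^*\|\le q^{t^k}$ for all large $k$. Let $\omega(G)$ be the supremum of the orders that can be guaranteed.

Our main result is that, for every graph,

$$\tau_r\le\omega(G)\le(2r+4)^{1/(r+2)}\le\tau_r^2. \tag{1.2}$$

Here $r$ is the generic completion rank of $G$, defined in section 2, and $\tau_r$ is the positive root of $t^{r+1}=t^r+1$. In particular, $\ln\omega(G)=(1+o(1))(\ln r)/r$ as $r\to\infty$, uniformly over graphs. The classical sequential secant method for $n$ equations has order $\tau_n$ when its steps stay in general position [16]. Thus, to leading order, sparseness replaces $n$ by $r$, and no deterministic method can get more from it.

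The closest earlier work concerns finding the Hessian. Powell and Toint [17] and Coleman and Cai [4] use gradient differences along groups of coordinates. Li [12] refreshes such groups in turn, at the price of extra evaluations. Fletcher, Grothey and Leyffer [7] fit a sparse matrix to several recent secant pairs and characterize when the fit is unique; see also [8]. Musco and Ramesh [14] determine, within a factor of 2 for every pattern, the number of matrix-vector products needed to recover a matrix.

A lower bound for recovering the Hessian is not in itself a lower bound for finding $x^*$. For example, take a linear system whose matrix has nonzeros only on the diagonal and in the first row. Recovering the matrix takes $n$ products $Av$, but four residuals suffice to solve the system. The usual lower bounds for finding a solution [15], [5] rely on rotations, which destroy a prescribed pattern. We know of no earlier bound on the attainable order that is sharp for every Hessian pattern.

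Sections 3 to 6 construct a method which gives the left side of (1.2). The same update, with unperturbed steps, minimizes almost every strictly convex quadratic with Hessian in $L$ in $r+1$ steps. Section 7 proves the upper bound on $\omega(G)$, which is the harder half.

## 2. NOTATION AND TECHNICAL PRELIMINARIES

The symbol $\|\cdot\|$ denotes the Euclidean norm or its operator norm, and $L$ carries the Frobenius inner product. The $i$th unit vector is $e_i$, and $[x]_i=e_i^Tx$.

**Definition 2.1** For $v_1,\dots,v_m\in R^n$ let

$$W(v_1,\dots,v_m)=\{M\in L: Mv_1=\dots=Mv_m=0\}.$$

The vectors are *determining* if this space is zero. The least size of a determining family is $r=r(G)$.

A family is determining when some minor of the map $M\mapsto(Mv_i)$ is nonzero. Hence almost every family of $r$ vectors is determining.

Up to a factor of 2, this map is the adjoint of the derivative of the map sending $(v_i)$ to the projection of $\sum v_iv_i^T$ onto $L$. So $r$ is the rank of $G$ in the sense of Gross and Sullivant [10], also called the generic completion rank [2]. It follows from [10] that:

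- $r=2$ for a forest with an edge, which covers tridiagonal and arrowhead matrices;
- $r=b+1$ for a band of half-width $b<n$;
- $r=3$ for a five-point grid, and $r\le4$ for every planar graph.

**Definition 2.2** For a linear subspace $\Gamma\subset L\times R^n$ and $w\in R^n$, define

$$K(\Gamma)=\{M:(M,0)\in\Gamma\},\qquad U(\Gamma)=\{p:(M,p)\in\Gamma\text{ for some }M\},$$

$$\Gamma_w=\{(M,p+Mw):(M,p)\in\Gamma\}.$$

Call $\Gamma$ *saturated* if the range of every $M\in K(\Gamma)$ lies in $U(\Gamma)$.

Part (a) of the next lemma is a form of a classical observation on matrices of maximal rank in a linear space [6]. Part (b) is where symmetry and positive definiteness enter.

**Lemma 2.3**

(a) The vectors $w$ which maximize $\dim U(\Gamma_w)$ are dense in $R^n$. For each of them, $\Gamma_w$ is saturated.

(b) Let the subspace $U\subset R^n$ contain the range of $M$ for every $(M,p)\in\Gamma$, and let $B$ be symmetric positive definite. Then there are arbitrarily small $p\in U$ for which $\Gamma_{B^{-1}p}$ is saturated.

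Proof: (a): The space $U(\Gamma_w)$ is the range of the linear map $F_w(M,p)=p+Mw$ on $\Gamma$. The minors of $F_w$ are polynomials in $w$, which gives density.

Let $w$ be a maximizer, and choose $\gamma_1,\dots,\gamma_m\in\Gamma$ whose images form a basis of $U(\Gamma_w)$. Suppose that $F_w(M,p)=0$ and that $Mv\notin U(\Gamma_w)$ for some $v$. For small $t\ne0$, the $m+1$ vectors $F_{w+tv}\gamma_i$ and $t^{-1}F_{w+tv}(M,p)=Mv$ are independent. This contradicts maximality.

(b): If $p\in U$ and $B^{-1}p\in U^\perp$, then $p^TB^{-1}p=0$, so $p=0$. Therefore $R^n=B^{-1}U\oplus U^\perp$. Write a small maximizer as $w=B^{-1}p+q$ with $p\in U$ and $q\in U^\perp$. A symmetric matrix with range in $U$ annihilates $q$. Hence $\Gamma_{B^{-1}p}=\Gamma_w$. ∎

## 3. CYCLIC SYMMETRIC SCHUBERT UPDATE

A *secant pair* consists of $s\ne0$ and $y=g(x+s)-g(x)$. Its averaged Hessian

$$H=\int_0^1\nabla^2f(x+ts)\,dt$$

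lies in $L\cap Q_{y,s}$. The symmetric Schubert update $T_{y,s}(B)$ of $B\in L$ is the point of $L\cap Q_{y,s}$ nearest to $B$. It is computed from one linear system of order $n$ with the sparseness structure $G$ [13], [18]. We do not truncate small components of $s$.

If $P_s$ is the orthogonal projector of $L$ onto $W(s)$, then

$$T_{y,s}(B)=H+P_s(B-H). \tag{3.1}$$

Marwil obtained his update as a limit of repeated projections. We apply the same device to several pairs.

**Definition 3.1** Given secant pairs $(s_1,y_1),\dots,(s_m,y_m)$, a *sweep* is the map

$$T=T_{y_m,s_m}\circ\dots\circ T_{y_1,s_1}.$$

The *cyclic update* of $B\in L$ is $B_+=\lim_{j\to\infty}T^j(B)$.

Suppose $f$ is quadratic with Hessian $A$. By (3.1) and Halperin's theorem that powers of a product of orthogonal projectors converge to the projector onto the intersection [11],

$$B_+=A+P_W(B-A),\qquad W=W(s_1,\dots,s_m), \tag{3.2}$$

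where $P_W$ is the orthogonal projector onto $W$.

For general $f$, the $m$ secant equations may have no common solution in $L$. The next lemma shows that this causes no difficulty when the steps are determining.

## 4. PROPERTIES OF THE UPDATE

**Lemma 4.1** Let the pairs have averaged Hessians $H_i$ and unit directions $u_i=s_i/\|s_i\|$. Suppose that, for some $\gamma>0$,

$$\sum_{i=1}^m\|Mu_i\|^2\ge\gamma^2\|M\|_F^2\qquad\text{for all }M\in L. \tag{4.1}$$

Then $T$ is a contraction with constant $q=(1-\gamma^2/m^2)^{1/2}$. The cyclic update exists, does not depend on $B$, and lies in $S\cap Z\cap Q_{y_m,s_m}$. For every $J\in L$,

$$\|B_+-J\|_F\le\frac{2m^2}{\gamma^2}\sum_{i=1}^m\|H_i-J\|_F. \tag{4.2}$$

Proof: The linear part of $T$ is $P_{s_m}\cdots P_{s_1}$. Let $M_0=M$ and $M_i=P_{s_i}M_{i-1}$, and put

$$D=\|M\|_F^2-\|M_m\|_F^2=\sum_{i=1}^m\|M_i-M_{i-1}\|_F^2.$$

Since $M_iu_i=0$, we have $\|Mu_i\|^2\le\|M-M_i\|_F^2\le mD$. Thus (4.1) gives $\gamma^2\|M\|_F^2\le m^2D$, which is the contraction property. The fixed point $B_+$ lies in the range of $T_{y_m,s_m}$.

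By (3.1),

$$T_{y_i,s_i}(B)-J=P_{s_i}(B-J)+(I-P_{s_i})(H_i-J).$$

Composing these identities gives

$$\|T(B)-J\|_F\le q\|B-J\|_F+\sum_i\|H_i-J\|_F.$$

Take $B=B_+$ and use $1/(1-q)\le2/(1-q^2)$. ∎

The following theorem is a sparse form of quadratic termination. No independence of the steps is assumed.

**Theorem 4.2** Fix $x_0$ and a positive definite $B_0\in L$. For $g(x)=g_0+A(x-x_0)$, consider the iteration

$$s_k=-B_k^{-1}g(x_k),\qquad x_{k+1}=x_k+s_k,$$

where $B_{k+1}$ is the cyclic update of $B_k$ from the pairs of steps $0,\dots,k$. For almost every $(A,g_0)\in L\times R^n$ with $A$ positive definite, the matrices $B_0,\dots,B_r$ are nonsingular, $B_r=A$, and $x_{r+1}=x^*$.

Proof: Allow any $A\in L$ for the moment. Put $W_k=W(s_0,\dots,s_{k-1})$. By (3.2), $B_k=A+P_{W_k}(B_0-A)$.

Let $d_k$ be the least possible dimension of $W(v_1,\dots,v_k)$, so that $d_r=0$. Call the data $(A,g_0)$ *regular up to* $k$ if $B_0,\dots,B_{k-1}$ are nonsingular and $\dim W_j=d_j$ for $j\le k$.

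Among matrices of a fixed rank, the orthogonal projector onto the kernel is a rational function without poles. By induction, the data regular up to $k$ form the complement of an algebraic set, and on it $x_k$ and $B_k$ are rational in the data. Regularity up to $r$ gives $B_r=A$. So it suffices to find one example regular up to $r$.

Choose $z_0,\dots,z_{r-1}$ so that $V_k=W(z_0,\dots,z_{k-1})$ has dimension $d_k$ for every $k$; almost every choice does. We construct, for $k=0,\dots,r-1$, data for which $B_0,\dots,B_k$ are positive definite and $W_j=V_j$ for $j\le k+1$. For $k=0$, take $g_0=-B_0z_0$.

Suppose this is done for some $k\le r-2$. Let $U=\{Ms_k:M\in V_k\}$, and let $\pi$ be the orthogonal projector onto $U$. Since $d_{k+1}$ is minimal, $s_k$ is a maximizer in Lemma 2.3(a) for $\Gamma=V_k\times\{0\}$. Every matrix in $V_{k+1}$ therefore has range in $U$ and annihilates $U^\perp$.

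Let $N$ be the orthogonal complement of $V_{k+1}$ in $V_k$, and replace $A$ by $B_k+M$ with $M\in N$. This leaves $As_0,\dots,As_{k-1}$ unchanged, and hence also $B_0,\dots,B_k$ and $s_0,\dots,s_k$. Now

$$B_{k+1}=B_k+M,\qquad s_{k+1}=-(B_k+M)^{-1}Ms_k.$$

The map $M\mapsto\pi s_{k+1}$ from $N$ to $U$ vanishes at zero. Its derivative there is $M\mapsto-\pi B_k^{-1}Ms_k$. This is invertible, because $M\mapsto Ms_k$ is a bijection from $N$ to $U$ and $\pi B_k^{-1}$ is positive definite on $U$.

For small $t\ne0$, the Inverse Function Theorem gives a small $M$ with $\pi s_{k+1}=t\pi z_{k+1}$. Then $B_{k+1}$ is positive definite and $W_{k+2}=V_{k+2}$. ∎

## 5. THE ALGORITHM

Fix determining unit vectors $z_1,\dots,z_r$, and extend them to all integer indices with period $r$. Let $x_0$ be given. Write $g_k=g(x_k)$, and set $g_k=g_0$ for $k<0$. The algorithm stops if some $g_k$ vanishes.

Record the $r$ initial pairs

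$$s_j=\|g_0\|z_j,\qquad y_j=g(x_0+s_j)-g_0,\qquad j=1-r,\dots,0.$$

Then, for $k=0,1,\dots$:

1. Let $B_k$ be the cyclic update from the $r$ most recently recorded pairs, taken in their order.
2. Solve $B_k\Delta x_k=-g_k$.
3. Set $\sigma_{k+1}=\|g_k\|\,\|g_{k-r}\|\,\big|\ln\|g_{k-r}\|\big|$.
4. Set $x_{k+1}=x_k+\Delta x_k+\sigma_{k+1}z_{k+1}$, and evaluate $g_{k+1}$.
5. If $k\ge1$, record $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Sequential secant methods fail when their steps become nearly dependent, and a standard remedy is to spend extra evaluations [9]. Step 4 avoids that expense. The perturbation exceeds the error of $x_k+\Delta x_k$ by at least a logarithmic factor. The next step must undo it, and so is nearly parallel to $z_{k+1}$. The logarithm does not affect the order.

The algorithm uses none of the constants in (1.1). Every linear system in it has the sparseness structure $G$.

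## 6. CONVERGENCE

Write $\rho_k=\|x_k-x^*\|$, with $\rho_k=\rho_0$ for $k<0$.

**Theorem 6.1** Let $f$ satisfy (1.1) with any positive $\mu,\nu,\kappa$. There are $\varepsilon,C>0$, depending only on these constants, on $G$, and on the $z_i$, with the following property. If $0<\rho_0\le\varepsilon$, then the algorithm is well defined, every $B_k$ is positive definite, and

$$\|B_k-\nabla^2f(x^*)\|_F\le C\rho_{k-r},\qquad \rho_{k+1}\le C\rho_k\rho_{k-r}|\ln\rho_{k-r}|. \tag{6.1}$$

The iterates converge Q-superlinearly, and the algorithm guarantees every order $t\in(1,\tau_r)$.

Proof: Let $J=\nabla^2f(x^*)$. Choose $\gamma>0$ so that $\sum_{i=1}^r\|Mz_i\|^2\ge4\gamma^2\|M\|_F^2$ on $L$, and put $\beta=\gamma/(6\sqrt r)$. Then $\beta\le1/12$. By the triangle inequality, (4.1) holds for any $r$ unit vectors which lie within $6\beta$ of $\pm z_1,\dots,\pm z_r$, in any order.

We prove by induction that, for $j\ge1$,

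$$\sigma_j>0,\qquad \|x_j-x^*-\sigma_jz_j\|\le\beta\sigma_j,\qquad \rho_j\le\beta\rho_{j-1}. \tag{6.2}$$

Assume this for $1\le j\le k$; in particular, $\rho_0,\dots,\rho_k$ are positive. For $1\le j<k$,

$$\|s_j+\sigma_jz_j\|\le\beta\sigma_j+\rho_{j+1}\le3\beta\sigma_j.$$

So $s_j/\|s_j\|$ is within $6\beta$ of $-z_j$. The initial pairs have exactly the directions $z_j$. Lemma 4.1 therefore applies in step 1.

The segments of the pairs in use lie within $(1+\nu)\rho_{k-r}$ of $x^*$. By (4.2),

$$\|B_k-J\|_F\le C_1\rho_{k-r},\qquad C_1=2r^3\gamma^{-2}\kappa(1+\nu).$$

If $C_1\varepsilon\le\mu/2$, then $B_k\succeq(\mu/2)I$. Since $\|g_k-J(x_k-x^*)\|\le\kappa\rho_k^2$, it follows that

$$\|x_k+\Delta x_k-x^*\|\le C_2\rho_k\rho_{k-r},\qquad C_2=2(C_1+\kappa)/\mu. \tag{6.3}$$

Also $\mu\rho_j\le\|g_j\|\le\nu\rho_j$. For small $\varepsilon$ this gives

$$\sigma_{k+1}\ge\mu^2\rho_k\rho_{k-r}\ln\frac1{\nu\varepsilon}\ge\beta^{-1}C_2\rho_k\rho_{k-r}.$$

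Together with (6.3), this proves the first two assertions of (6.2) for $j=k+1$.

The function $t|\ln t|$ is increasing near zero. Hence, for small $\varepsilon$,

$$\rho_{k+1}\le2\sigma_{k+1}\le2\nu^2\rho_k\rho_{k-r}|\ln(\nu\rho_{k-r})|\le\beta\rho_k.$$

This completes the induction and proves (6.1). Q-superlinear convergence follows.

Let $1<t<\tau_r$, and put $a=t^{r+1}-t^r<1$ and $h_k=-\ln\rho_k$. By (6.1), $h_{k+1}\ge h_k+ah_{k-r}$ for all large $k$. Induction gives $h_k\ge ct^k$ for some $c>0$ and all large $k$. The $r$ initial evaluations only shift the index. ∎

The limit in step 1 need not be computed exactly. By Lemma 4.1, stopping after $\lceil\ln^2\|g_k\|\rceil$ sweeps started from $B=0$ changes $B_k$ by $o(\|g_k\|)$. This only increases $C_1$.

## 7. OPTIMALITY

We use a resisting oracle in the sense of [15]: the function is chosen while the method runs, consistently with all answers already given. It is easy to keep some of the Hessian unknown for $r$ evaluations. The difficulty is to make the unknown part continue to move the minimizer, by an amount that is bounded below however degenerate the evaluation points may be. The following game does this.

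**Lemma 7.1** For $0<\alpha<1$ there is a $c=c(G,\alpha)\in(0,\alpha/2)$ with the following property. Let

$$B\in L,\qquad \alpha I\preceq B\preceq\alpha^{-1}I,\qquad 0<\delta\le c,\qquad a\in R^n,\qquad 1\le k\le r.$$

We choose $u_0\in R^n$ and put $A_0=B$. For $j=1,\dots,k-1$, an opponent names $v_j\in R^n$, and we then choose $A_j\in L$. Finally we choose $A_k\in L$. Define $u_j$ by $A_ju_j=Bu_0$. We can always play so that

$$(A_j-A_{j-1})v_i=0\qquad(1\le i<j\le k), \tag{7.1}$$

$$\|A_j-B\|_F\le\delta,\qquad\|u_j-a\|\le1\qquad(0\le j\le k), \tag{7.2}$$

$$\|u_k-u_{k-1}\|\ge c\,\delta^k. \tag{7.3}$$

Proof: For fixed $G$ and $\alpha$, the lemma is a first-order sentence about an ordered field. It consists of finitely many quantifiers, beginning with "there exists $c$", followed by polynomial conditions. By the Tarski–Seidenberg principle, such a sentence holds in $R$ if it holds in a real closed extension of $R$ [1, Chapter 2].

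We prove it in the real closed field $\mathbb F$ of real Puiseux series [1, Chapter 2], taking $c$ to be any positive infinitesimal. Then $\delta$ is infinitesimal too.

An element of $\mathbb F$ is *finite* if it is bounded in absolute value by a real number. It then differs by an infinitesimal from a unique real number, its standard part $\operatorname{st}$. These notions apply entrywise to vectors and matrices. The real matrix $\bar B=\operatorname{st}B$ is positive definite.

Let $W_j=W(v_1,\dots,v_j)$, taken over $\mathbb F$. For a subspace $W\subset W_0$, a vector $u\in\mathbb F^n$ and $\ell>0$, define the real subspace

$$\Gamma(W,u,\ell)=\{(\operatorname{st}M,\ \operatorname{st}(Mu/\ell)):M\in W,\ M\text{ and }Mu/\ell\text{ finite}\}$$

of $L\times R^n$. For finite $w$, the definition gives

$$\Gamma(W,u+\ell w,\ell)=\Gamma(W,u,\ell)_{\operatorname{st}w}. \tag{7.4}$$

Our strategy is to keep $\Gamma^j=\Gamma(W_j,u_j,\delta^j)$ saturated for $j=0,\dots,k-1$.

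*The first move.* By Lemma 2.3(a), there is a real $w$ with $\|w\|\le1/2$ for which $\Gamma(W_0,a,1)_w$ is saturated. Put $u_0=a+w$. Then $\Gamma^0$ is saturated, by (7.4).

*The available moves.* Let $p\in U(\Gamma^{j-1})$ be sufficiently small. There is an $M\in W_{j-1}$ with

$$\|M\|_F\le1/r,\qquad \operatorname{st}(Mu_{j-1}/\delta^{j-1})=-p.$$

To see this, choose finite matrices representing a basis of $U(\Gamma^{j-1})$, and take real linear combinations of them.

Put $A_j=A_{j-1}+\delta M$. Then $\operatorname{st}A_j=\bar B$ and $A_j(u_j-u_{j-1})=-\delta Mu_{j-1}$. Hence

$$u_j=u_{j-1}+\delta^jw,\qquad \operatorname{st}w=\bar B^{-1}p. \tag{7.5}$$

Any sequence of at most $r$ such moves satisfies (7.1) and (7.2), since $u_j-u_0$ is infinitesimal.

*The reply to $v_j$.* Consider $\Gamma'=\Gamma(W_j,u_{j-1},\delta^j)$. If $M$ represents an element of $\Gamma'$, then $M\in W_{j-1}$ and $Mu_{j-1}/\delta^{j-1}$ is infinitesimal. So $\operatorname{st}M\in K(\Gamma^{j-1})$. Since $\Gamma^{j-1}$ is saturated, the range of $\operatorname{st}M$ lies in $U(\Gamma^{j-1})$.

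Lemma 2.3(b) now gives an arbitrarily small $p\in U(\Gamma^{j-1})$ for which $\Gamma'_{\bar B^{-1}p}$ is saturated. Make the move with this $p$. By (7.4) and (7.5), $\Gamma^j=\Gamma'_{\bar B^{-1}p}$.

*The last move.* Since $k-1<r$, we have $W_{k-1}\ne0$; this consequence of Definition 2.1 also transfers to $\mathbb F$. Take $M\in W_{k-1}$ with $\|M\|_F=1$, and let $\lambda=\|Mu_{k-1}\|/\delta^{k-1}$.

If $\lambda$ is zero or infinitesimal, then $0\ne\operatorname{st}M\in K(\Gamma^{k-1})$, and saturation gives $U(\Gamma^{k-1})\ne0$. Otherwise $M/\lambda$ is finite and yields a unit vector in $U(\Gamma^{k-1})$.

In either case we can move with a small $p\ne0$. By (7.5), $\|u_k-u_{k-1}\|/\delta^k$ has a positive standard part, so it exceeds $c$. ∎

The first consequence concerns quadratics. For $r$ evaluations, no method improves by more than a constant factor, in the worst case, on the chord method, which never updates its matrix. One more evaluation solves the problem.

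**Theorem 7.2** Let $B\in L$ be positive definite. Consider the quadratics with Hessian $A\in L$, $\|A-B\|_F\le\delta$, and $\|x^*\|\le1$. Let $E_k(\delta)$ be the infimum, over deterministic methods with a free choice of first point, of the worst error in $x^*$ after $k$ evaluations of $f$ and $g$. There is a $c=c(G,B)>0$ such that, for $0<\delta\le c$,

$$\tfrac12c\,\delta^k\le E_k(\delta)\le(\|B^{-1}\|\delta)^k\quad(1\le k\le r),\qquad E_{r+1}(\delta)=0.$$

Proof: The iteration $x_+=x-B^{-1}g(x)$, started at zero, gives the upper bound. The gradients at $0,z_1,\dots,z_r$ determine $A$ and $x^*$.

For the lower bound, let $x_0$ be the first point. Play the game of Lemma 7.1 with $a=-x_0$, and define

$$f_j(x)=-(Bu_0)^T(x-x_0)+\tfrac12(x-x_0)^TA_j(x-x_0).$$

The minimizer of $f_j$ is $x_0+u_j$, so $f_j$ is admissible by (7.2).

Answer at $x_0$ with $f_0$. When the method names $x_j$, let the opponent play $v_j=x_j-x_0$, and answer with $f_j$. By (7.1), both $f_{k-1}$ and $f_k$ agree with all $k$ answers. By (7.3), their minimizers are at least $c\delta^k$ apart. ∎

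We now repeat the game on smaller and smaller scales. A radial cutoff would fill in the Hessian, so each variable is cut off separately. For this to leave the old answers intact, the old points must differ from the current minimizer in *every* coordinate. The last two evaluations of each stage restore that property.

**Theorem 7.3** For every deterministic method, every $x_0$ and every $\varepsilon>0$, there are an $f\in\mathcal F(G)$ with $\|x_0-x^*\|\le\varepsilon$ and a constant $C$ such that

$$\|\hat x_k-x^*\|\ge\exp\big(-C(2r+4)^{k/(r+2)}\big)\qquad\text{for all }k. \tag{7.6}$$

Proof: The space $L$ is a direct sum over the components of $G$, so $r$ is the largest rank of a component. In the variables outside such a component, let $f$ be half the squared distance to the corresponding part of $x_0$. We may thus assume that $G$ is connected.

Let $N$ be the adjacency matrix of $G$, and put $A^\circ=I-N/(4n)$. Its eigenvalues lie in $[3/4,5/4]$. By the Neumann series, its inverse has positive entries. Choose $0<\eta\le1/4$ and $0<b\le1$ so that, for $A\in L$,

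$$\|A-A^\circ\|_F\le\eta\quad\text{implies}\quad (A^{-1})_{ij}\ge b\ \text{ for all }i,j. \tag{7.7}$$

Every such $A$ has its eigenvalues in $[1/2,3/2]$.

Take $c$ from Lemma 7.1 with $\alpha=1/2$. Fix a smooth function $\zeta$ which equals 1 on $[-1/2,1/2]$ and has support in $(-1,1)$. Let $|\psi|_*$ be the larger of $\sup\|\nabla^2\psi\|_F$ and the Lipschitz constant of $\nabla^2\psi$ in the Frobenius norm.

We divide the evaluations into stages of $r+2$. At the start of stage $m$ we shall have a smooth function $f_m$ with Hessian in $L$, its minimizer $\xi_m$, and a radius $\varepsilon_m$, such that:

(i) $f_m$ agrees with all answers given so far;

(ii) $f_m$ is quadratic on the cube $\|x-\xi_m\|_\infty\le\varepsilon_m$;

(iii) each evaluation point and each estimate from an earlier stage differs from $\xi_m$ by at least $2\varepsilon_m$ in every coordinate.

We shall also arrange that

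$$|f_{m+1}-f_m|_*\le\eta2^{-m-1},\qquad\|\xi_{m+1}-\xi_m\|\le\varepsilon_m/2,\qquad\varepsilon_{m+1}\le\varepsilon_m/2. \tag{7.8}$$

Begin with $\xi_0=x_0$, $\varepsilon_0=\min(\varepsilon,1)$, and $f_0(x)=\frac12(x-x_0)^TA^\circ(x-x_0)$.

In stage $m$ put $\theta=\theta_02^{-m}$, where $0<\theta_0\le\min(c,1/56)$. The stage adds two perturbations. Each satisfies $|\cdot|_*\le C_0\theta$, with $C_0$ depending only on $n$ and $\zeta$. We take $\theta_0\le\eta/(4C_0)$. Then the first inequality of (7.8) holds, and all the Hessians below are within $\eta$ of $A^\circ$. In particular, all the perturbed functions are strongly convex.

Denote the evaluation points of the stage by $x^0,\dots,x^{r+1}$.

*The first $r$ evaluations.* When $x^0$ is named, define $\bar x$ by

$$[\bar x]_i=\begin{cases}[x^0]_i&\text{if }|[x^0-\xi_m]_i|\le\varepsilon_m,\\ [\xi_m]_i&\text{otherwise.}\end{cases}$$

Define $\chi:R^n\to R^n$ by

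$$[\chi(x)]_i=[x-\bar x]_i\ \zeta\big([x-\xi_m]_i/\varepsilon_m\big).$$

Then $\chi(x^0)=0$, and by (iii), $\chi$ vanishes near every point of an earlier stage. On the cube of radius $\varepsilon_m/2$ about $\xi_m$ we have $\chi(x)=x-\bar x$. For $0\le l\le3$, the derivatives of $\chi$ of order $l$ are $O(\varepsilon_m^{1-l})$.

Play the game of Lemma 7.1 with $k=r$ and

$$B=\nabla^2f_m(\xi_m),\qquad\delta=\theta\varepsilon_m,\qquad a=(\xi_m-\bar x)/\sigma,\qquad\text{where }\sigma=\theta\varepsilon_m^2.$$

For $A\in L$ with $\|A-B\|_F\le\delta$, put

$$\psi_A(x)=-\sigma\,(u_0-a)^TB\chi(x)+\tfrac12\chi(x)^T(A-B)\chi(x).$$

Since $[\chi(x)]_i$ depends only on $[x]_i$, the Hessian of $\psi_A$ lies in $L$. Its second derivatives are $O(\sigma/\varepsilon_m+\delta)$, and its third derivatives are $O(\sigma/\varepsilon_m^2+\delta/\varepsilon_m)$. Thus $|\psi_A|_*\le C_0\theta$.

On the cube of radius $\varepsilon_m/2$ about $\xi_m$, property (ii) gives

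$$\nabla(f_m+\psi_A)(x)=A(x-\bar x)-\sigma Bu_0. \tag{7.9}$$

Answer at $x^0$ with $f_m+\psi_{A_0}$. For $1\le j\le r-1$, let the opponent play $v_j=\chi(x^j)$, and answer with $f_m+\psi_{A_j}$.

The value and gradient of $\psi_A$ at $x$ depend on $A$ only through $A\chi(x)$. By (7.1), all answers so far therefore agree with $f_m+\psi_{A(\lambda)}$, where

$$A(\lambda)=A_{r-1}+\lambda(A_r-A_{r-1}),\qquad0\le\lambda\le1.$$

The vector $u(\lambda)=A(\lambda)^{-1}Bu_0$ satisfies

$$u(\lambda)-u_{r-1}=\lambda A(\lambda)^{-1}A_r(u_r-u_{r-1}).$$

By (7.2) and the eigenvalue bounds, $\|u(\lambda)-a\|\le7$. So the point $\xi(\lambda)=\bar x+\sigma u(\lambda)$ lies within $7\sigma\le\varepsilon_m/8$ of $\xi_m$. By (7.9), it minimizes $f_m+\psi_{A(\lambda)}$.

*Separation in one coordinate.* By (7.3), some coordinate $[\xi(\lambda)]_i$ covers an interval of length at least $c\sigma\delta^r/\sqrt n$. Put

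$$\varepsilon'=\frac{c\,\sigma\delta^r}{4(r+2)\sqrt n}\le\frac{\varepsilon_m}8. \tag{7.10}$$

After $x^r$ is named, choose $\lambda$ so that $|[\xi(\lambda)-x^j]_i|>\varepsilon'$ for $j=0,\dots,r$. This is possible because the excluded values of the coordinate have total length at most $2(r+1)\varepsilon'$. By (iii), the points of earlier stages satisfy the same inequality.

Write $A'=A(\lambda)$, $\xi'=\xi(\lambda)$ and $f'=f_m+\psi_{A'}$. Answer at $x^r$ with $f'$. This function is quadratic, with Hessian $A'$, on the cube of radius $\varepsilon_m/4$ about $\xi'$.

*Separation in all coordinates.* After $x^{r+1}$ and the accompanying estimate are named, put

$$f_{m+1}(x)=f'(x)-t\,[x-\xi']_i\ \zeta\big([x-\xi']_i/\varepsilon'\big),$$

with $t\in[0,\theta\varepsilon'^2]$ still to be chosen. The added term has a diagonal Hessian and satisfies $|\cdot|_*\le C_0\theta$. It vanishes near every point at which an answer has been given.

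The function $f_{m+1}$ is quadratic on the cube of radius $\varepsilon'/2$ about $\xi'$. Its minimizer is

$$\xi_{m+1}=\xi'+tA'^{-1}e_i,$$

which lies within $\varepsilon'/4$ of $\xi'$. By (7.7), every coordinate of $\xi_{m+1}$ increases with $t$ at a rate of at least $b$.

At most $N_m=2(m+1)(r+2)$ evaluation points and estimates have been named. Put

$$\varepsilon_{m+1}=\frac{b\,\theta\,\varepsilon'^2}{8nN_m}\le\frac{\varepsilon'}4. \tag{7.11}$$

The values of $t$ for which (iii) fails at stage $m+1$ have measure at most

$$4nN_m\varepsilon_{m+1}/b=\theta\varepsilon'^2/2.$$

Choose any other $t$, and answer at $x^{r+1}$ with $f_{m+1}$. Then (i), (ii), (iii) and (7.8) hold, and the stage is complete.

*The limit.* By (7.8), the Hessians of the $f_m$ converge uniformly. The value and gradient at $x_0$ are the same for all $m\ge1$. So $f_m$ converges in $C^2$ on bounded sets to a function $f$ with $|f-f_0|_*\le\eta$.

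This function belongs to $\mathcal F(G)$ and agrees with every answer. Hence the method, applied to $f$, produces exactly the points considered above. Its minimizer is $x^*=\lim\xi_m$, and (7.8) gives $\|x^*-\xi_m\|\le\varepsilon_m$. In particular, $\|x_0-x^*\|\le\varepsilon$. By (iii),

$$\|\hat x_k-x^*\|\ge\varepsilon_{m+1},\qquad m=\lfloor k/(r+2)\rfloor.$$

Finally, let $h_m=-\ln\varepsilon_m$. Since $\sigma\delta^r=\theta^{r+1}\varepsilon_m^{r+2}$, equations (7.10) and (7.11) give

$$h_{m+1}\le(2r+4)h_m+C'(m+1),$$

with $C'$ independent of $m$. Therefore $h_m=O((2r+4)^m)$, which proves (7.6). ∎

**Theorem 7.4** For every graph $G$, with $r=r(G)$,

$$\tau_r\le\omega(G)\le(2r+4)^{1/(r+2)}\le\tau_r^2.$$

As $r\to\infty$, $\ln\omega(G)=(1+o(1))(\ln r)/r$, uniformly over all graphs of rank $r$.

Proof: The first two inequalities are Theorems 6.1 and 7.3.

For the third, let $\Lambda=2r+4$ and $t=\Lambda^{1/\Lambda}$. Then

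$$t^r(t-1)\le t^{r+1}\ln t\le\frac{\ln\Lambda}{\sqrt\Lambda}<1,$$

so $t<\tau_r$.

If $t=1+a(\ln r)/r$ with $a>0$ fixed, then $t^r(t-1)=r^{a-1+o(1)}$. Hence $\ln\tau_r\sim(\ln r)/r$. The same is true of $\ln(2r+4)/(r+2)$. ∎

## 8. CONCLUSION

For functions satisfying (1.1), the order that a deterministic method can guarantee is governed by the generic completion rank. Whatever the number of variables, $\omega(G)$ lies between 1.46 and 1.69 for a tridiagonal or arrowhead Hessian, and between 1.38 and 1.59 for a five-point grid.

The number of evaluations needed for very high accuracy is inversely proportional to the logarithm of the order. In that limit, and in the worst case, no deterministic method can save more than half of the evaluations used by the algorithm of section 5. The possible saving tends to zero as $r$ grows.

The exact value of $\omega(G)$ for a fixed graph is not determined here, and randomized methods are not covered by the lower bounds. The region of convergence, the constants, and the number of sweeps needed may depend on $n$. The order $\tau_r$ is proved for the cyclic update with perturbed steps, and is not claimed for the original iteration of [13].
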